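# A Continuous Three-State Global Angular Speed Observer for Rigid Bodies with Bounded Speed, Torque and Torque Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states are needed to estimate the angular speed of a rigid body from its attitude and torque. The global observer of Ferrante and Besançon has twelve. Under known bounds on the angular momentum, the torque and the torque rate, we construct a continuous, time-invariant observer with state in $\mathbb R^3$ whose zero-error set is globally asymptotically stable. Three states are necessary when the set of admissible momenta has nonempty interior. The observer is not Lipschitz, and this cannot be avoided: if all small momenta and torques are admissible, no global three-state observer has locally Lipschitz dynamics. If instead the momentum is bounded away from zero, a locally Lipschitz three-state observer exists and converges exponentially. For a body that may either rest or spin about a fixed axis, the analogous reduction to one state is impossible.

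## I. Introduction

### A. Background

Angular speed observers usually carry an estimate of the attitude. The design in [2] uses quaternions, the one in [3] evolves on $\mathrm{SO}(3)\times\mathbb R^3$ and converges almost globally, and [4] reaches global convergence by switching. Continuous global designs are obtained by letting the state leave the group. Sarras [5] uses nine states and a known speed bound. Ferrante and Besançon [1] use twelve states and gains that do not depend on such a bound.

The premise of [1] is that the speed can be estimated without estimating the attitude. Yet nine of its twelve states converge to the attitude matrix. Taken literally, the premise calls for three states, which is the order of Luenberger's reduced observer [7]. Minimal orders are well understood for linear systems [8]. For mechanical systems, Bonnabel [6] gives a reduced observer of this dimension for unforced motions. Its state lies on the configuration manifold and, in positive curvature, must start near the measurement. To our knowledge, no globally stable design with state in $\mathbb R^3$ has been given.

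There is a reason to doubt that one exists. For a body at rest, the state of a conventional reduced observer settles at a local coordinate of the attitude, and no map from $\mathrm{SO}(3)$ to $\mathbb R^3$ is a local coordinate everywhere.

### B. Contributions and outline of the paper

We keep the plant, the torque model, the stability notion and the regularity (continuity) used in [1], and obtain the following results.

- A global observer with three states exists (Theorem 1).
- If zero momentum is not admissible, it can be made locally Lipschitz and exponentially convergent (Proposition 1).
- Fewer than three states are impossible if the admissible momenta have nonempty interior. Three states with locally Lipschitz dynamics are impossible if all small momenta and torques are admissible (Theorem 2). No convergence rate or nondegeneracy is assumed in these bounds.

Unlike the gains in [1], our design depends on the bounds on the motion. It is an existence result and is not meant for implementation.

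Several ideas are borrowed. The use of inertial momentum follows [1], [3]. The invariance-based form of the dynamics follows [9], the trailing state follows [6], and non-Lipschitz gains are familiar from [12]. The ripple below is in the spirit of Nash's corrugations [10], and its effect is a second-order average of the kind studied in [11].

Section II states the problem and defines the observer, which is analyzed in Section III. Section IV gives the lower bounds, and Section V treats $\mathrm{SO}(2)$.

### C. Notation and Preliminaries

The vectors $e_1,e_2,e_3$ form the canonical basis of $\mathbb R^3$, $\mathbb B$ is the closed unit ball, and $[w]_\times y=w\times y$. Given an inertia matrix $J_0\succ0$, let $A(R):=RJ_0^{-1}R^{\mathsf T}$. For a function $\phi$ of $R\in\mathrm{SO}(3)$ and a vector $w$, set
$$D_w\phi(R):=\tfrac{d}{dt}\,\phi\big(\exp(t[A(R)w]_\times)R\big)\big|_{t=0}.$$
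This expression is linear in $w$. Any other argument of $\phi$ is held fixed, and $\phi_z$ denotes a partial derivative.

As in [1], [13], a compact set is *globally pre-asymptotically stable* (GpAS) if it is Lyapunov stable, all solutions are bounded, and all complete solutions converge to it. Uniqueness of solutions is not required.

The first property below follows from the covering dimension of a manifold.

**Property 1.** Every open cover of a six-dimensional manifold admits a countable, locally finite, subordinate family of smooth, compactly supported functions $\chi_j\ge0$ with $\sum_j\chi_j^2=1$, such that each point lies in at most seven supports.

**Property 2.** Let $y$ be continuous on a compact interval and let $Z$ be a closed subset. Suppose that, off $Z$, $y$ is locally Lipschitz with $\dot y$ bounded above, and that $y=0$ at the nonisolated points of $Z$. Then $y$ is absolutely continuous and $\dot y=0$ almost everywhere on $Z$.

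*Proof.* The set $Z$ is discrete in each component of $\{y\neq0\}$. By monotone convergence, increments of $y$ over subintervals of such a component are integrals of $\dot y$. Summing over the components, which the upper bound on $\dot y$ permits, gives $y(t_2)-y(t_1)=\int_{[t_1,t_2]\cap\{y\ne0\}}\dot y$. Finally, $Z$ has only countably many isolated points. ∎

## II. Problem Statement and Solution Outline

The attitude $R$, angular momentum $q$, angular speed $\omega$ and torque $u$, expressed in an inertial frame, obey
$$\dot R=[A(R)q]_\times R,\qquad \dot q=u,\qquad \omega=A(R)q. \tag{1}$$
A *motion* is a solution to (1) such that
$$q\in\mathcal K_q,\qquad u\in\mathcal K_u,\qquad \dot u\in M\mathbb B, \tag{2}$$
where $\mathcal K_q,\mathcal K_u$ are nonempty compact sets and $M>0$. We consider observers
$$\dot z=f(z,R,u),\qquad \hat q=h(z,R),\qquad \hat\omega=A(R)\hat q, \tag{3}$$
where $z\in\mathbb R^m$, $f$ is continuous on $\mathbb R^m\times\mathrm{SO}(3)\times\mathcal K_u$, and $h$ is continuous. The state of the interconnection is $x=(R,q,u,z)$.

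**Definition 1.** System (3) is a *global observer of order $m$* if there is a continuous map $T:\mathrm{SO}(3)\times\mathcal K_q\to\mathbb R^m$ such that $h(T(R,q),R)=q$ and the set $\mathcal A:=\{x: z=T(R,q)\}$ is GpAS for (1)–(3).

In these terms, [1, Theorem 1] gives a global observer of order twelve, with $T(R,q)=(R,q)$.

Our design has three parts. Two states trail a measured unit vector $b(R)$ and estimate its velocity. The third integrates $e_3^{\mathsf T}u$ and is corrected by a small ripple, which acts as long as $b$ moves. A last, very weak term takes over when the body comes to rest. The next two lemmas, proved in the Appendix, supply the functions that are needed.

**Lemma 1.** There is a $C^2$ map $b$ from $\mathrm{SO}(3)$ to the unit sphere of $\mathbb R^3$ such that:

(i) for each $R$, $w\mapsto(D_wb,\,e_3^{\mathsf T}w)$ is a bijection from $\mathbb R^3$ onto $b^\perp\times\mathbb R$;

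(ii) if $b(R)$ is constant on an open interval along a solution to (1) with Lipschitz $u$, then $q=0$ on that interval.

Let $v:=D_qb=\dot b$. Define the $C^1$ vector $\xi(R)$ by $D_\xi b=0$ and $e_3^{\mathsf T}\xi=1$. Motions on $[0,1]$ form a compact set by the Arzelà–Ascoli theorem. Hence (ii) yields a nondecreasing function $\alpha$, with $\alpha(0)=0$ and $\alpha(y)>0$ for $y>0$, such that along every motion
$$\int_t^{t+1}|v|^2\ \ge\ \alpha\Big(\max_{[t,t+1]}|q|\Big). \tag{4}$$

**Lemma 2.** There is a $C^1$ row vector $\ell(R)$ such that $(D_\xi\ell)\,\xi\le-1$ on $\mathrm{SO}(3)$.

**Parameters.** Let $\bar q,\bar u,\bar v>0$ bound $|q|,|u|,|v|$, and put $r:=\max\{2\bar q+2,\,2(\bar v+1)^3\}$. Let $d$ be the continuous odd function that vanishes on $[0,r/2]$, is affine on $[r/2,\infty)$, and satisfies
$$d(r)=\bar u+3r^{1/3}+r(r^{1/3}+\bar v)+2 .$$
The remaining parameters are selected in the following order:

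1. a small $\varepsilon>0$, and $k:=\varepsilon^{-3}$;
2. a smooth, odd, nondecreasing function $a$, positive on $(0,\infty)$, with $|a|,|a'|\le\varepsilon$;
3. the partition $\{\chi_j\}$ described below;
4. large frequencies $N_j$ with $N_{j+1}\ge2N_j$.

Constants denoted by $C$, or implied by $O(\cdot)$, do not depend on these four choices.

**Coordinates.** Let $\varphi(w):=|w|^2w$. Given $(z,R)\in\mathbb R^3\times\mathrm{SO}(3)$, define $\rho\in\mathbb R$ and $p,\hat v\in b^\perp$ by
$$z=(k+\rho)\,b-p,\qquad p=\varphi(\hat v).$$
Put $\mathcal G:=\{(z,R):|\rho|\le r,\ |p|\le r\}$ and $\mathcal U:=\{(z,R):p\ne0\}$.

**The ripple.** Near each point of $\mathcal U$ there are a constant vector $n$ and a linear function $\psi$ of the entries of $R$, with coefficients bounded by $C$, such that
$$|n^{\mathsf T}\hat v-1|\le\varepsilon,\qquad |n||\hat v|\le2,\qquad |D_\xi\psi-1|\le\varepsilon .$$
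Indeed, take $n=\hat v/|\hat v|^2$ at that point, and normalize the Frobenius product with $[A\xi]_\times R$ at that point to obtain $\psi$. Apply Property 1 to this cover of $\mathcal U$, and let $n_j,\psi_j$ correspond to $\chi_j$. Define
$$\phi_j:=\frac{n_j^{\mathsf T}z}{|z|}+\varepsilon\big(\rho+\psi_j(R)\big),\qquad \theta_j:=N_j\phi_j,\qquad \beta_j:=|\hat v|\chi_j,$$
$$\sigma:=\sum_j\frac{\beta_j}{N_j}\sin\theta_j,\qquad c:=\sum_j\beta_j\cos\theta_j .$$
Then $\sum\beta_j^2=|\hat v|^2$ and $\sum\beta_j\le3|\hat v|$. Off $\mathcal U$, we set $c$, $\sigma$ and all terms containing derivatives of $\sigma$ to zero.

**The observer.** Let
$$L:=e_3^{\mathsf T}+a(\rho)\ell(R),\qquad \mu:=L\xi,\qquad F(R,w,u):=D_wD_wb+D_ub .$$
Thus $\mu=1+O(\varepsilon)$, and $\dot v=F(R,q,u)$ along motions. On $\mathcal G$, the estimate $\hat q=h(z,R)$ is the unique solution to
$$D_{\hat q}b=\hat v,\qquad L\hat q=\rho+\sigma. \tag{5}$$
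The dynamics are
$$f:=\nu b+f_1,\qquad f_1:=(k+\rho)\hat v-\varphi'(\hat v)F(R,\hat q,u), \tag{6}$$
where the scalar $\nu$ solves the linear equation
$$(1-a'\ell\hat q)\,\nu+\sigma_z(\nu b+f_1)+D_{\hat q}\sigma=Lu+a\,(D_{\hat q}\ell)\hat q-d(\rho). \tag{7}$$
Apart from $d$, this is the velocity that $z$ must have to preserve $\hat q=q$.

Outside $\mathcal G$, let $\Lambda:=\max\{|\rho|,|p|\}/r>1$ and $z^\star:=kb+(z-kb)/\Lambda$, and set
$$h(z,R):=h(z^\star,R),\qquad f(z,R,u):=f(z^\star,R,u)-\bar v\,(z-z^\star). \tag{8}$$

## III. Analysis of the Observer

We write $\tilde q:=\hat q-q$ and $\tilde v:=\hat v-v=D_{\tilde q}b$.

Several terms below are supported in the support of $\chi_j$ and bounded by $C_j/N_j$, where $C_j$ does not depend on any frequency. We call them *negligible*. Since $|\hat v|$ has a positive minimum on that support, we can and do choose $N_j$ so large that each of them is at most $\varepsilon^3|\hat v|^2$. There are finitely many such requirements for each $j$. In particular, $\sigma=O(\varepsilon^3|\hat v|^2)$, so $\hat q=O(1)$.

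### A. Well-posedness

**Lemma 3.** For $\varepsilon$ small, the following hold.

(i) The maps $f,h$ are well defined and continuous, and $f=O(k)$ on $\mathcal G$.

(ii) The set $\mathcal G$ is forward invariant. All solutions are bounded, and complete solutions reach $\mathcal G$ in finite time.

(iii) For each $(R,q)\in\mathrm{SO}(3)\times\mathcal K_q$, exactly one $z=T(R,q)$ satisfies $(z,R)\in\mathcal G$ and $h(z,R)=q$. The map $T$ is continuous and $(T(R,q),R)$ is interior to $\mathcal G$.

*Proof.* (i) Differentiating $b^{\mathsf T}D_wb=0$ gives $b^{\mathsf T}F(R,\hat q,u)=-|\hat v|^2$. Since $\varphi'(\hat v)=|\hat v|^2I+2\hat v\hat v^{\mathsf T}$, it follows that
$$b^{\mathsf T}f_1=p^{\mathsf T}\hat v,\qquad f_1=k\hat v+O(|\hat v|).$$
On $\mathcal G\cap\mathcal U$, the vector $\zeta:=z/|z|$ satisfies $\zeta=b+O(|\hat v|/k)$ and $\zeta_z=(I-\zeta\zeta^{\mathsf T})/|z|$, with $|z|=k+O(1)$. Moreover $\rho_z=b^{\mathsf T}$ and $D_w\rho=-p^{\mathsf T}D_wb$. Hence, on the support of $\chi_j$,
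$$\phi_{j,z}b=\varepsilon+O(k^{-2}),\qquad \phi_{j,z}f_1=1+O(\varepsilon),\qquad D_w\phi_j=\varepsilon\,(D_w\psi_j-p^{\mathsf T}D_wb). \tag{9}$$
When $\sigma$ is differentiated, the terms in which the derivative falls on $\beta_j$ are negligible. Therefore
$$\sigma_zb=O(\varepsilon|\hat v|),\qquad \sigma_zf_1=c+O(\varepsilon|\hat v|),\qquad D_w\sigma=O(\varepsilon|\hat v||w|). \tag{10}$$

The coefficient of $\nu$ in (7) is thus $1+O(\varepsilon)$. Let a superscript $0$ mark the quantities obtained from (5)–(7) with $\sigma\equiv0$. They are continuous on $\mathcal G$, and $\hat q-\hat q^0=\sigma\xi/\mu$. By (10),
$$\nu=\nu^0-c+O(\varepsilon|\hat v|),\qquad \nu^0=e_3^{\mathsf T}u-d(\rho)+O(\varepsilon). \tag{11}$$
Since $|c|\le3|\hat v|$, the scalar $\nu$ is continuous also where $\hat v=0$. This proves (i).

(ii) Along any solution,
$$\dot\rho=b^{\mathsf T}f-p^{\mathsf T}v,\qquad \dot p=\dot\rho\,b+(k+\rho)v-f .$$
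In $\mathcal G$ these equations become
$$\dot\rho=\nu+p^{\mathsf T}\tilde v,\qquad \dot p=(p^{\mathsf T}\tilde v)\,b-(k+\rho)\tilde v+\varphi'(\hat v)F(R,\hat q,u). \tag{12}$$
If $|\rho|=r$, then (11) and the value of $d(r)$ give $\frac{d}{dt}|\rho|\le-1$. If $|p|=r$, then $|\hat v|\ge\bar v+1$, so $\frac d{dt}|p|\le-k+O(1)\le-1$.

Outside $\mathcal G$, let $\rho^\star,p^\star$ be the coordinates of $z^\star$. By (8), the derivatives of $|\rho|$ and $|p|$ exceed their values at $z^\star$ by at most
$$(\Lambda-1)\bar v\,(|p^\star|-|\rho^\star|)\qquad\text{and}\qquad(\Lambda-1)\bar v\,(|\rho^\star|-|p^\star|),$$
respectively. The excess is nonpositive for whichever of $|\rho|,|p|$ is largest. Hence $\dot\Lambda\le-1/r$ almost everywhere outside $\mathcal G$, which proves (ii).

(iii) The first equation in (5) fixes $p=\varphi(D_qb)$, and $|p|<r$. The second reads $\rho+\sigma-Lq=0$. Its left-hand side has $\rho$-derivative $1+O(\varepsilon)$ and changes sign on $[-r,r]$, so it has exactly one zero, which is interior. The graph of $T$ is compact, so $T$ is continuous. ∎

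### B. Effect of the ripple

The error along $\xi$ will be damped at the oscillating rate $D_\xi\sigma/\mu$. By (11), the phases $\theta_j$ slow down when this rate is positive. The next lemma shows that the net effect is dissipative along every motion.

**Lemma 4.** There is a continuous function $B(x)=O(\varepsilon^3|\hat v|^2)$ such that, along every solution, for almost all times at which $(z,R)\in\mathcal G\cap\mathcal U$,
$$\frac{D_\xi\sigma}{\mu}=\dot B+\frac{\varepsilon^2}{2}|\hat v|^2+O(\varepsilon^3|\hat v|^2). \tag{13}$$

*Proof.* We have $\dot\phi_j=\phi_{j,z}f+D_q\phi_j$. The same expression with $f^0$ in place of $f$ is a continuous function of $x$ that does not depend on the frequencies. By (9), it equals $1+O(\varepsilon)$. Let $\Theta_j(x)$ be a smooth function that approximates it within $\varepsilon^2|\hat v|$ wherever $(z,R)\in\mathcal G\cap\operatorname{supp}\chi_j$.

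Since $f_1-f_1^0=O(|\hat v|^2|\sigma|)$ and $\phi_{j,z}=O(1/|\hat v|)$, equations (9) and (11) give
$$\dot\phi_j=\Theta_j-\varepsilon c+O(\varepsilon^2|\hat v|),\qquad \Theta_j=1+O(\varepsilon). \tag{14}$$
Define
$$B_1:=\varepsilon\sum_j\frac{\beta_j\,D_\xi\psi_j}{\mu\,\Theta_j}\,\frac{\sin\theta_j}{N_j}.$$
The first fraction is a $C^1$ function of $x$ that does not depend on the frequencies. Neither does the bound on $|\dot x|$, because $f=O(k)$ and $|\dot u|\le M$. Differentiating that fraction therefore produces negligible terms.

By (9), $D_\xi\sigma=\varepsilon\sum_j\beta_j(D_\xi\psi_j)\cos\theta_j$ up to negligible terms. Using (14) and $D_\xi\psi_j/(\mu\Theta_j)=1+O(\varepsilon)$, we obtain
$$\dot B_1=\frac{D_\xi\sigma}{\mu}-\varepsilon^2c^2+O(\varepsilon^3|\hat v|^2). \tag{15}$$

Next,
$$c^2=\tfrac12|\hat v|^2+\tfrac12{\sum}'\beta_i\beta_j\cos(\theta_i\pm\theta_j),$$
where the sum runs over all ordered pairs and both signs, except the minus sign with $i=j$. For these terms, $|N_i\pm N_j|\ge\frac12\max\{N_i,N_j\}$. Hence (14) gives $\dot\theta_i\pm\dot\theta_j=(N_i\pm N_j)(1+O(\varepsilon))$. Define
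$$B_2:=\frac12{\sum}'\beta_i\beta_j\,\frac{\sin(\theta_i\pm\theta_j)}{N_i\pm N_j}.$$
Differentiating the amplitudes contributes $O(\sum_j|\dot\beta_j|/N_j)$, a sum of negligible terms. Thus
$$\dot B_2=c^2-\tfrac12|\hat v|^2+O(\varepsilon|\hat v|^2).$$
Together with (15), this proves (13) for $B:=B_1+\varepsilon^2B_2$, extended by zero off $\mathcal U$. The terms of $B$ are themselves bounded by negligible ones. ∎

### C. Global asymptotic stability

**Theorem 1.** For every $J_0\succ0$, all nonempty compact sets $\mathcal K_q,\mathcal K_u$, and every $M>0$, the parameters can be selected so that (5)–(8) is a global observer of order three for (1)–(2).

*Proof.* By Lemma 3, it suffices to consider solutions in $\mathcal G$. Let $s:=L\tilde q/\mu$, so that $\tilde q=s\xi+O(|\tilde v|)$. Consider
$$W(x):=\exp(2B)\,s^2+|\tilde v|^2 .$$
This function is continuous and lies between $|\tilde q|^2/C$ and $C|\tilde q|^2$. By Lemma 3(iii) and compactness, it is enough to show that $W(t)\le CW(t_0)$ for $t\ge t_0$, and that $W\to0$ along complete solutions.

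*Step 1: the error $\tilde v$.* Let $Z$ be the set of times at which $\hat v=0$. Off $Z$, we have $\dot{\hat v}=\varphi'(\hat v)^{-1}\dot p$. The matrix $\varphi'(\hat v)^{-1}$ is bounded below by $I/(3|\hat v|^2)$ and has $b$ as an eigenvector, while $\tilde v\perp b$. Also $F(R,\hat q,u)-F(R,q,u)=O(|\tilde q|)$. Hence (12) gives
$$\frac d{dt}|\tilde v|^2\le-\frac{k}{2|\hat v|^2}|\tilde v|^2+C|\tilde v||\tilde q|. \tag{16}$$

At a nonisolated point of $Z$, the $C^1$ function $p$ has zero derivative, so (12) forces $\tilde v=0$. The derivatives of $\sigma$ and $B$ are bounded off $Z$, by (10) and (13). Property 2 therefore applies to $|\tilde v|^2$, $\sigma$ and $B$. These functions are locally absolutely continuous, with zero derivative almost everywhere on $Z$. In particular, (13) holds almost everywhere.

*Step 2: the error $s$.* By (5), $\mu s=\rho+\sigma-Lq$. Differentiating and substituting (7), we find
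$$\frac d{dt}(\mu s)=(1-a'\ell\hat q)(\dot\rho-\nu)+a'\dot\rho\,\ell\tilde q+a\big[(D_{\tilde q}\ell)\hat q+(D_q\ell)\tilde q\big]-D_{\tilde q}\sigma-d .$$
We have $\dot\mu=a'\dot\rho\,\ell\xi+O(|a||q|)$, $\dot\rho=O(1)$ and $\dot\rho-\nu=O(|\tilde v|)$. Inserting $\tilde q=s\xi+O(|\tilde v|)$ gives
$$\mu\dot s=s\big[a\,(D_\xi\ell)\hat q-D_\xi\sigma+O(|a||q|)\big]-d+O(|\tilde v|).$$

By (5), $\hat q=\rho\xi/\mu+O(|\hat v|)$, and $|\hat v|\le C|q|+|\tilde v|$. Since $a\rho\ge0$, Lemma 2 yields
$$a\,(D_\xi\ell)\hat q\le-a\rho/\mu+C|a||q|+C|\tilde v| .$$
If $d\neq0$, then $|\rho|>\bar q+1$ and $s$ has the sign of $\rho$. So $sd\ge0$ in all cases, and
$$s\dot s\le-\Big(\frac{D_\xi\sigma}{\mu}+\frac{a\rho}2-C|a||q|\Big)s^2+C|s||\tilde v|. \tag{17}$$

*Step 3: the decrease of $W$.* Combining (13), (16) and (17), we obtain off $Z$
$$\dot W\le-\big((\varepsilon^2-C\varepsilon^3)|\hat v|^2+a\rho-C|a||q|\big)W+C|\tilde v|\sqrt W-\frac{k|\tilde v|^2}{2|\hat v|^2}.$$
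Since $k=\varepsilon^{-3}$, Young's inequality gives
$$C|\tilde v|\sqrt W\le\frac{k|\tilde v|^2}{4|\hat v|^2}+C^2\varepsilon^3|\hat v|^2W .$$
The remaining term $k|\tilde v|^2/(4|\hat v|^2)$ is at least $\varepsilon^2|\tilde v|^2W$, because $\hat v$ and $W$ are $O(1)$. Hence, for $\varepsilon$ small and some $C_1>0$ independent of $a$,
$$\dot W\le-\Big(\frac{\varepsilon^2}{2}\big(|\hat v|^2+|\tilde v|^2\big)+a\rho-C_1|a||q|\Big)W. \tag{18}$$
Almost everywhere on $Z$ we have $\hat v=\tilde v=0$, and (18) follows from (17) alone.

*Step 4: the choice of $a$.* Since $\alpha$ is positive and nondecreasing, we can select $a$ so that, in addition,
$$C_1\bar q\;a(2C_1y)\le\frac{\varepsilon^2}{16}\,\alpha(y)\qquad\text{for all }y\ge0 .$$
Considering the cases $|\rho|\ge2C_1|q|$ and $|\rho|<2C_1|q|$ separately, we get
$$\tfrac12a(\rho)\rho-C_1|a(\rho)||q|\ge-\frac{\varepsilon^2}{16}\,\alpha(|q|).$$
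Also $|\hat v|^2+|\tilde v|^2\ge|v|^2/2$. Integrating (18) and using (4), we obtain, with $Q(t):=\max_{[t,t+1]}|q|$,
$$W(t+1)\le W(t)\exp\Big(-\frac{\varepsilon^2}{16}\alpha(Q(t))-\int_t^{t+1}\Big[\frac{\varepsilon^2}{4}|\hat v|^2+\frac{a(\rho)\rho}{2}\Big]\Big). \tag{19}$$

Inequality (18) also gives $\dot W\le CW$. Together with (19), this shows that $W(t)\le CW(t_0)$ for all $t\ge t_0$.

Finally, suppose that $W$ does not tend to zero along a complete solution. Then the exponents in (19) at $t=t_0+i$ are summable over $i$. Hence $Q(t_0+i)\to0$, and there are times $t_i\in[t_0+i,t_0+i+1]$ with $\hat v(t_i)\to0$ and $\rho(t_i)\to0$. By (5), $\hat q(t_i)\to0$, and so $W(t_i)\to0$. The bound just proved then gives $W\to0$, a contradiction. ∎

**Remark 1.** The proof of [1, Proposition 2] uses only GpAS, continuity of the observer, and the basic conditions on the interconnection. All three hold here. After $f$ is extended continuously to measurements outside $\mathrm{SO}(3)$, the same semiglobal practical robustness to small noise follows. We do not quantify the admissible noise level, which the large frequencies are likely to make very small.

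### D. Bodies that never stop

**Proposition 1.** If $0\notin\mathcal K_q$, there is a global observer of order three with $f$ and $h$ locally Lipschitz. Moreover, there is $\lambda>0$ such that $|\hat\omega-\omega|=O(\exp(-\lambda t))$ along every complete solution.

*Proof.* By (4), $\int_t^{t+1}|v|^2\ge2\alpha_0$ for some $\alpha_0>0$. Replace $b$ by a smooth unit vector so close to it in $C^1$ that Lemma 1(i) still holds and the integral is at least $\alpha_0$. Given $\delta\in(0,1]$, make three further changes:

- take $a=0$;
- take $\varphi(w)=(|w|^2+\delta^2)w$;
- multiply each $\beta_j$ by a smooth cutoff with values in $[0,1]$, equal to $0$ for $|\hat v|\le\delta$ and to $1$ for $|\hat v|\ge2\delta$.

Now $\hat v$ is smooth and $\sigma$ is a finite sum on $\mathcal G$. Hence $f$ and $h$ are locally Lipschitz.

The identities $b^{\mathsf T}f_1=p^{\mathsf T}\hat v$ and (12) are unchanged, and $|p|=r$ still implies $|\hat v|\ge\bar v+1$. On the support of the ripple we have $|\hat v|\ge\delta$, so $p=O(|\hat v|)$ and $\varphi'(\hat v)=O(|\hat v|^2)$. Therefore the proofs of Lemmas 3 and 4 apply, with constants independent of $\delta$.

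Only two estimates change. The main term in (13) becomes $\frac{\varepsilon^2}2\sum\beta_j^2\ge\frac{\varepsilon^2}2(|\hat v|^2-4\delta^2)$. The denominator $|\hat v|^2$ in (16) becomes $|\hat v|^2+\delta^2$. Step 3 then gives
$$\dot W\le-\varepsilon^2\big(\tfrac14|v|^2-C\delta^2\big)W .$$
If $C\delta^2\le\alpha_0/8$, then $W$ decays exponentially in $\mathcal G$ at a rate independent of the solution. ∎

## IV. Lower Bounds

**Theorem 2.**

(i) If $\mathcal K_q$ has nonempty interior, every global observer has order at least three.

(ii) If $0$ is interior to both $\mathcal K_q$ and $\mathcal K_u$, there is no global observer of order three such that $f(\cdot,\cdot,u)$ is locally Lipschitz for every $u$.

*Proof.* The map $T(R,\cdot)$ is continuous and injective, so (i) follows from invariance of domain.

To prove (ii), suppose that such an observer exists, and let $2\delta\mathbb B\subset\mathcal K_q\cap\mathcal K_u$. By invariance of domain,
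$$\mathcal O:=\{(T(R,q),R):|q|<2\delta\}$$
is open in $\mathbb R^3\times\mathrm{SO}(3)$. We first find a torque that freezes the observer state, and then reverse time.

*Step 1: the freezing torque.* Stability makes $\mathcal A$ forward invariant. Hence
$$\tfrac d{dt}T(R,q)=f(T(R,q),R,u) \tag{20}$$
along motions with constant torque. For each constant $u\in2\delta\mathbb B$, it follows that $D_qT+T_qu=f(T,R,u)$ in the sense of distributions on $\{|q|<2\delta\}$.

Subtracting the equation for $u=0$ shows that $T$ is $C^1$ in $q$ and that, on $\mathcal O$,
$$f(z,R,u)=f(z,R,0)+G(z,R)u,\qquad T_q=G(T,R),$$
with $G$ locally Lipschitz. Approximation by piecewise constant torques extends (20) to all solutions to (1) with $|q|<2\delta$ and continuous $u$ in $2\delta\mathbb B$.

The matrix $G$ is invertible. Indeed, if $G(T(R,q),R)w=0$, then $y\mapsto T(R,q+yw)$ solves the Lipschitz equation $z'=G(z,R)w$ from an equilibrium. It is therefore constant, and injectivity gives $w=0$.

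Thus $U(z,R):=-G(z,R)^{-1}f(z,R,0)$ is locally Lipschitz on $\mathcal O$. By (20) at rest, it vanishes where $z=T(R,0)$. Let $\mathcal O_\eta$ be the compact subset of $\mathcal O$ on which $|h|\le\eta$. Fix $\eta\in(0,\delta)$ so small that $|U|\le\delta$ on $\mathcal O_\eta$, and that $U(z,R(\cdot))$ is $M$-Lipschitz whenever $R$ moves with $|q|\le\eta$ and $(z,R)\in\mathcal O_\eta$.

*Step 2: time reversal.* Take any $R_0$ and any $|q_0|<\eta$, and put $z_0:=T(R_0,q_0)$. Solve (1) with $u=U(z_0,R)$ backward from $(R_0,q_0)$. Let $(-t^\star,0]$ be the maximal interval on which $(z_0,R)\in\mathcal O$, $|q|<\eta$ and $|u|<2\delta$.

Both $T(R(t),q(t))$ and the constant $z_0$ solve the observer equation. By uniqueness,
$$T(R(t),q(t))=z_0\qquad\text{on }(-t^\star,0]. \tag{21}$$
Hence $(z_0,R)$ stays in $\mathcal O_\eta$, and $t^\star$ can be finite only if $|q|$ tends to $\eta$.

The triple $(R(-t),-q(-t),u(-t))$ is a motion on $[0,t^\star)$, and the constant $z_0$ solves the observer equation along it. By (21), the estimate equals $q(-t)$, the opposite of the true momentum. The error therefore has norm $2|q(-t)|$.

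This solution starts within $2|q_0|$ of $\mathcal A$. If $|q_0|$ is small enough, stability and the continuity of $h$ give $2|q(-t)|\le\eta$ throughout, so $t^\star=\infty$. Attractivity then gives $q(-t)\to0$. By (21), $z_0$ belongs to the compact set $\Sigma:=T(\mathrm{SO}(3),0)$.

We have shown that $\Sigma$ contains $T(R_0,q_0)$ for all small $q_0$. These points fill a neighborhood of $T(R_0,0)$. Since $R_0$ is arbitrary, $\Sigma$ is a nonempty subset of $\mathbb R^3$ that is both open and compact, which is impossible. ∎

**Remark 2.** The observer of Theorem 1 escapes this argument through the bound on $\dot u$. When $\hat v=0$, freezing its state would require a motion along a level curve of $b$. By Lemma 1(ii), no Lipschitz torque produces such a motion. The rate bound, which is only a convenience in [1], is thus essential to our construction.

## V. Angular Speed Estimation on $\mathrm{SO}(2)$

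For a fixed axis, the plant is $\dot\theta=\omega$, $J\dot\omega=u$, with $\theta$ measured modulo $2\pi$. Definition 1 carries over with $(\theta,\omega)$ in place of $(R,q)$. The counterpart of Theorem 1 would be an observer of order one, and here continuity gives no room.

**Proposition 2.** Suppose that the torque $0$ and the speeds $0$ and $\omega_0\neq0$ are admissible. Then no global observer of order one exists.

*Proof.* The set $\mathcal A$ is forward invariant, so the periodic function $t\mapsto T(\omega_0t,\omega_0)$ solves the observer equation with $u=0$. At a maximum of this function we obtain $(z^\star,\theta^\star)$ with $f(z^\star,\theta^\star,0)=0$ and $h(z^\star,\theta^\star)=\omega_0$. If the body rests at $\theta^\star$, then $z\equiv z^\star$ is a complete solution with constant nonzero error. ∎

## VI. Conclusion

Under known bounds on momentum, torque and torque rate, the twelve states of [1] can be reduced to three. When all small momenta and torques are admissible, three is the exact minimum for continuous observers, while locally Lipschitz observers need at least four. Excluding rest removes this obstruction. We have not determined whether three states suffice without the bound on the torque rate, or with a design that does not depend on the bounds.

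## Appendix

### A. Proof of Lemma 1

Let $y_j(R)$ run cyclically through the nine entries of $R$, and let $\lambda_j:=j!$. Using a series of Weierstrass type, define
$$g(R):=\sum_{j\ge j_0}\lambda_j^{-5/2}\sin\big(\lambda_jy_j(R)\big),\qquad b(R):=R^{\mathsf T}(e_3\cos g+e_2\sin g).$$
The series converges in $C^2$, and its $C^1$ norm tends to zero as $j_0\to\infty$.

For $g=0$, we have $D_wb=-R^{\mathsf T}((Aw)\times e_3)$. This vanishes only for multiples of $A^{-1}e_3$, and $e_3^{\mathsf T}A^{-1}e_3>0$. Hence (i) holds for $g=0$ and, by compactness, for $j_0$ large.

To prove (ii), note that the component of $R\dot b$ along $e_2\cos g-e_3\sin g$ equals $\dot g+e_1^{\mathsf T}\omega$. If $u$ is Lipschitz, then $\omega$ is locally $C^{1,1}$ and $R$ is locally $C^{2,1}$ in time. If $b$ is also constant, then $\dot g=-e_1^{\mathsf T}\omega$, so $g(R(\cdot))$ is locally $C^{2,1}$.

Suppose that $q(t_0)\neq0$. Then some entry $y$ of $R$ has $\dot y(t_0)\neq0$. For large $j$ with $y_j=y$, choose times $t_j\to t_0$ with $\sin(\lambda_jy(t_j))=1$, and put $\tau_j:=\pi/(\lambda_j|\dot y(t_0)|)$. Consider the third forward difference of $g(R(\cdot))$ at $t_j$ with step $\tau_j$.

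- The $j$th term contributes $(-8+o(1))\lambda_j^{-5/2}$, because its sine tends to $1,-1,1,-1$ at the four nodes.
- The later terms contribute $O(\sum_{i>j}\lambda_i^{-5/2})=o(\lambda_j^{-5/2})$.
- The earlier terms contribute $O(\tau_j^3\sum_{i<j}\lambda_i^{1/2})=o(\lambda_j^{-5/2})$.

The third difference of a $C^{2,1}$ function is $O(\tau_j^3)=o(\lambda_j^{-5/2})$. This contradiction proves (ii). ∎

### B. Proof of Lemma 2

Let $\Phi_t$ be the flow of the $C^1$ equation $\dot R=[A\xi]_\times R$, and let $\kappa:=D_\xi\xi$. The vector $\kappa$ is continuous and $e_3^{\mathsf T}\kappa=0$.

If $\kappa$ vanished along an orbit segment, that segment would solve (1) with $u=0$, $q=\xi\ne0$ and $b$ constant, contrary to Lemma 1(ii). Hence $\int_0^1|\kappa\circ\Phi_t|^2dt$ has a positive minimum on $\mathrm{SO}(3)$.

Let $\kappa_1$ be a smooth uniform approximation of $\kappa$, and define the $C^1$ functions
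$$\gamma:=-\int_0^1(1-t)\,|\kappa_1\circ\Phi_t|^2\,dt,\qquad \ell:=\kappa_1^{\mathsf T}+(\gamma-\kappa_1^{\mathsf T}\xi)\,e_3^{\mathsf T}.$$
Then $\ell\xi=\gamma$ and $\ell\kappa=\kappa_1^{\mathsf T}\kappa$. Integration by parts gives $D_\xi\gamma=|\kappa_1|^2-\int_0^1|\kappa_1\circ\Phi_t|^2dt$. Therefore
$$(D_\xi\ell)\xi=D_\xi\gamma-\ell\kappa=\kappa_1^{\mathsf T}(\kappa_1-\kappa)-\int_0^1|\kappa_1\circ\Phi_t|^2\,dt .$$
This is negative everywhere if $\kappa_1$ is close enough to $\kappa$. Rescaling $\ell$ completes the proof. ∎
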